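# Sunset Clauses for Expected Utility Maximizers: Efficient Open-Ended Renegotiation When Programs Ignore Dead Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Pareto improvements let agents limit the damage from miscoordination without first settling who should prevail. For expected utility maximizers in program games, the known guarantee has two limitations. It requires players to be certain that renegotiation will not be punished, and it secures each player only their worst efficient payoff. We remove both limitations when agreements are binding and renegotiation has no deadline or delay cost. Programs read each other's code and may punish any willingness to renegotiate that they detect. Players need only be certain that their counterparts ignore *dead code*, a clause that never takes effect on any input.

Because halting is undecidable, every program can then be given a *sunset clause*, after which it accepts every improvement, at arbitrarily small subjective cost. With a finite menu of outcomes and any number of players, independently written programs with such clauses reach a weakly Pareto-efficient outcome. If beliefs have finite support, the clause costs nothing. If they have full support, then at every inefficient profile some player strictly gains by adding one.

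For a class of programs that inspect each other only by simulation, the dead-code assumption holds for all beliefs, and we prove a converse. Provided each player's best attainable payoff depends on the others' actions, an efficiency guarantee valid for all beliefs exists exactly when the protocol never stops at an inefficient outcome. Under any deadline, no outcome of the base game can be ruled out.

## 1 Introduction

As people hand negotiations over to AI agents, it becomes easier to make commitments that others can check, since an agent's code can be published. This helps in social dilemmas [24]. In bargaining problems such as Chicken it creates a risk: two parties who each expect the other to give way can lock in incompatible demands. A basic question for cooperative AI is whether self-interested principals will build agents that recover from this kind of miscoordination.

Oesterheld and Conitzer [18] introduced *safe Pareto improvements (SPIs)*, changes to the players' strategies that leave everyone at least as well off as before. They also identified the *SPI selection problem*: there are usually many SPIs, and choosing among them is itself a bargaining problem. DiGiovanni, Clifton and Macé [9] (hereafter "DCM") studied SPIs for expected utility maximizers whose programs can read each other's code. They showed that such players are willing to renegotiate up to the *Pareto meet minimum (PMM)*, which gives each player their worst payoff on the Pareto frontier.

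This guarantee is limited in two ways. First, it assumes that players are certain renegotiation will not be punished. Yet a counterpart who sees that you would compromise has an obvious reason to demand more. Second, the PMM can be far from efficient. When two players divide a dollar, it is zero for both. DCM show that their bound is tight for any fixed number of renegotiation rounds.

We show that both limitations disappear if renegotiation has no last round. Consider the clause "once machine $e$ has halted, accept any improvement." If $e$ never halts, the clause is dead code and the program is as firm as before. Suppose a counterpart ignores dead code and would have conceded to the firm program. It must concede in some finite round, and it cannot recognize exactly the machines that never halt. So it also concedes to some programs whose clause does fire. A player can therefore collect the rewards of firmness and still give way to a counterpart who turns out to be firm too.

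We make three contributions.

1. We show that if players are certain dead code is ignored, each can add a sunset clause to any program at arbitrarily small cost, and at no cost if their beliefs have finite support. When all do so, the outcome is weakly Pareto efficient (Theorem 4). The players need no common notion of fairness and do not coordinate their clauses. For the *simulation programs* of Section 3.3, the result holds for all beliefs.
2. We show that, under the same assumption, the incentive is strict. With full-support beliefs, every inefficient profile contains a player who strictly gains from a sunset clause (Theorem 6). With two players, a subjective equilibrium is efficient if one player keeps an offer open and the other gives that player's actual program positive probability (Corollary 7).
3. We characterize the stopping rules that allow such a guarantee, for simulation programs in games where each player's best attainable payoff depends on the others' actions. They are exactly the rules that never stop at an inefficient outcome (Theorem 8). With a deadline, even the PMM cannot in general be guaranteed without restricting beliefs.

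Our model differs from DCM's in that an impasse can last forever, agreements cannot be revoked, and waiting is free. The positive results do not apply to their one-round game. Theorem 8 explains why some such change is needed. For fixed beliefs, however, the guarantee holds approximately under a long enough deadline or light enough discounting (Proposition 9).

## 2 Related Work

**Program equilibrium and safe Pareto improvements.** Programs can condition on each other through syntactic comparison [24], proof search [5] or simulation [6, 17]. Our ranked simulation programs are modeled on the modal agents of Barasz et al. [5], who also use third-party tests and opponents that change behavior too late for a given agent to notice. DCM is the closest work to ours. Our protocol is an open-ended version of their iterated set-valued renegotiation, and our Theorem 4 is the counterpart of their Theorem 3. Sauerberg and Oesterheld [21, 22] construct SPIs under the different assumption that isomorphic games are played isomorphically. With transfers, an outside bettor and further assumptions, their construction attains maximum welfare [22]. We use neither transfers nor outside parties.

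**Commitment and coordination in bargaining.** That attempts at commitment cause conflict is a classical observation [7, 10, 23]. In reputational bargaining, a player who thinks the opponent may be committed eventually concedes [1]. There the plan to concede is private, whereas here it is written in public code. The PMM comes from Rabin's [19] model of long pre-play communication. Subjective equilibrium and the "grain of truth" condition are due to Kalai and Lehrer [12, 13]. The contest over whose clause fires last resembles the integer games of implementation theory [15], and Jackson's [11] objections to unbounded mechanisms are relevant to it (see Section 6).

**Computability and equilibrium selection.** Anderlini and Sabourian [3, 4] and Anderlini [2] use computable strategies and computable perturbations to select the efficient outcome in common-interest games. The proof in [4] proceeds one player at a time, as does our proof of Theorem 6. Those games have a single efficient payoff profile and no access to source code, so the problem of being exploited for a visible concession does not arise. The argument behind our Lemma 3 is a standard one in computability theory, used in the Rice–Shapiro and Kreisel–Lacombe–Shoenfield theorems [14, 20]. Our contribution is to apply it to commitment and derive the guarantees above.

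## 3 Open-Ended Renegotiation in Program Games

This section defines the game, introduces sunset clauses, and states our assumption on beliefs. Table 2 collects the notation. Proofs that are only sketched in the text are given in full in the appendix.

### 3.1 Setup: Program Games Without a Deadline

There are $n\ge2$ players with finite action sets $A_i$, and $A=\prod_iA_i$. Let $\Omega$ be a finite set of lotteries over $A$ that contains $A$. We call its elements *outcomes*. Player $i$ has expected utility $u_i$, which is not constant on $\Omega$.

Write $y\succ x$ if every player strictly prefers $y$ to $x$, and $y\succeq x$ if $y=x$ or $y\succ x$. An outcome $x$ is **efficient** if no $y\in\Omega$ has $y\succ x$. This is weak Pareto efficiency, and we discuss ties after Theorem 4. By adding finitely many lotteries from the Pareto frontier to $\Omega$, one can ensure that efficiency in $\Omega$ implies efficiency among all lotteries. Let
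$$B_i(x)=\{y\in\Omega: u_i(y)>u_i(x)\}.$$

Play proceeds in rounds.

- In round $0$, each player names a default action. The resulting profile is the first *standing outcome*, $x^0$.
- In round $t\ge1$, each player lists a set $S_i^t\subseteq B_i(x^{t-1})$. If $I^t=\bigcap_iS_i^t$ is empty, then $x^t=x^{t-1}$. Otherwise $x^t=\mathrm{sel}(I^t)$.

Here $\mathrm{sel}$ is any fixed function that picks an element of each nonempty set. A *transcript* $h$ records the legal moves of finitely many initial rounds, and $x(h)$ is the standing outcome after a nonempty $h$.

Each player submits a program $p_i\in P_i$. This is the code of a Turing machine that takes the other programs and the transcript and returns a move $p_i(\mathbf p_{-i},h)$. As usual in program games, we assume that it halts with a legal move whenever $\mathbf p_{-i}\in P_{-i}$. Programs are deterministic, except in Appendix E.

Every agreement makes all players strictly better off, so the standing outcome changes only finitely often. Its eventual value is the **final outcome** $x(\mathbf p)$, and player $i$ receives $u_i(x(\mathbf p))$. One can think of the standing outcome as being in force while talks continue, among players who care about the long run. A program that always lists $\emptyset$ is an irrevocable commitment to the default.

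A *belief* $\beta_i$ is a probability distribution on the countable set $P_{-i}$. Let
$$V_i(p_i)=\sum_{\mathbf q\in P_{-i}}\beta_i(\mathbf q)\,u_i(x(p_i,\mathbf q)).$$

**Definition 1.** A program $p_i$ is an **$\eta$-best response** if $V_i(p_i)\ge\sup_{P_i}V_i-\eta$, and a **best response** if this holds for $\eta=0$. A **subjective equilibrium** is a profile of programs and beliefs in which every program is a best response.

We use DCM's Scheduling Game (Table 1) as a running example. We take $\Omega=A\cup\{m\}$, where $m$ is the fair lottery between meeting at Slot 1 and meeting at Slot 2, with payoffs $(2,2)$.

**Table 1: The Scheduling Game**

| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| **Slot 1** | 3, 1 | 0, 0 | 0, 0 |
| **Slot 2** | 0, 0 | 1, 3 | 0, 0 |
| **Slot 3** | 0, 0 | 0, 0 | 1, 1 |

**Example 1. (Punishing renegotiation)** The *firm* program $F_i$ plays Slot $i$. At an inefficient standing outcome $x$ it lists only $i$'s favorite $y\succ x$, and otherwise it lists nothing. The pair $(F_1,F_2)$ stays at payoffs $(0,0)$ forever.

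Let $L_k$ be the player 2 program that simulates player 1's program against $F_2$ through round $k$. If the simulated moves are those of $F_1$, it plays Slot 1, and otherwise it plays Slot 2. It never lists anything. Suppose player 1 gives probability $1/2$ to $F_2$ and $2^{-k-1}$ to each $L_k$, $k\ge1$. Then $F_1$ is worth $3/2$. A version of $F_1$ that accepts every improvement is worth only $1/2$, because every $L_k$ punishes it. DCM's no-punishment assumptions exclude beliefs of this kind.

### 3.2 Constructing Safe Pareto Improvements via Sunset Clauses

For a program $p_i$ and a Turing machine $e$ without input, let $p_i\oplus e$ be the program in Algorithm 1. Its code is computable from $p_i$ and $e$. We assume that $p_i\oplus e\in P_i$ for every $p_i\in P_i$ and every $e$.

> **Algorithm 1: The program $p_i\oplus e$**
>
> **Require:** Counterpart programs $\mathbf q$, transcript $h$ of the rounds before round $t$
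>
> 1. **if** $t\ge1$ and $e$ halts within $t$ steps **then return** $B_i(x(h))$
> 2. **else return** $p_i(\mathbf q,h)$

**Definition 2.** A **sunset program** is one that, from some round on, lists $B_i(x(h))$ on every input. If $e$ halts, then $p_i\oplus e$ is a sunset program, called a **sunset extension** of $p_i$. If $e$ does not halt, the added clause is **dead code**, and $p_i\oplus e$ computes the same function as $p_i$.

**Proposition 1.** *Every profile $\mathbf p$ satisfies $x(\mathbf p)\succeq x^0$. If all its programs are sunset programs, then $x(\mathbf p)$ is efficient.*

*Proof.* Each agreement lies in $\bigcap_iB_i(x^{t-1})=\{y:y\succ x^{t-1}\}$, which gives the first claim. For sunset programs, $I^t$ equals this set in all late rounds. The standing outcome is eventually constant, so $I^t$ is eventually empty. ∎

In particular, take any ordinary program game with an inefficient profile. Wrap each program so that it runs against the unwrapped counterparts in round 0 and afterwards behaves like some sunset program. This transformation is an SPI in DCM's sense, and its outcomes are always efficient. How the surplus is divided depends on what the programs do before their sunsets, which is up to the players.

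### 3.3 Dead Code and Punishment

Some assumption on beliefs is unavoidable when code can be read. In the Scheduling Game, each player $i$ might be certain that the counterpart lists nothing, and plays Slot $i$ against the exact code of $F_i$ and its own preferred slot otherwise. Then $F_i$ is the only best response, and the players receive $(0,0)$. Our assumption excludes one kind of sensitivity to syntax.

**Definition 3.** A counterpart profile $\mathbf q$ **ignores dead code in** $p_i$ if $x(p_i\oplus e,\mathbf q)=x(p_i,\mathbf q)$ for every $e$ that does not halt.

**Assumption 4.** Players are **certain that dead code is ignored**: for every $i$ and $p_i$, every $\mathbf q$ with $\beta_i(\mathbf q)>0$ ignores dead code in $p_i$.

DCM's assumptions restrict how counterparts respond to a real change in a program's willingness to renegotiate. Assumption 4 compares only programs that make the same move against every counterpart after every transcript. It does exclude a counterpart that concedes only when it finds a proof that the program will *never* concede, since such a counterpart fails to recognize some dead code.

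The assumption is automatic if programs learn about each other only by running each other. To keep these simulations from looping, we give programs ranks.

**Definition 5.** A **simulation program of rank** $k\ge0$ for player $i$ is a machine, labeled with $k$, that accesses its counterparts $\mathbf q$ only through *queries* $(j,\mathbf r_{-j},h')$. Here $j\ne i$, $h'$ is any transcript, and $\mathbf r_{-j}$ is a profile of simulation programs of rank less than $k$. The answer to the query is the move $q_j(\mathbf r_{-j},h')$. For every transcript and all legal answers, the machine must halt with a legal move.

Programs of rank 0 make no queries. A program of higher rank can ask how its counterparts would treat third parties, in rounds arbitrarily far ahead, and react however it likes. In Example 1, $F_i$ has rank 0 and $L_k$ has rank 1.

**Proposition 2.** *Let each $P_i$ be the set of all simulation programs. Then all programs halt against each other, each $P_i$ is closed under $\oplus$, and all beliefs satisfy Assumption 4.*

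*Proof sketch.* Each query replaces the caller by programs of lower rank, so simulations terminate. Dead code does not change the answer to any query. ∎

## 4 Incentives to Use Sunset Clauses

### 4.1 Sunset Clauses That Escape Punishment

The key step is that, against any finite set of counterparts that ignore dead code, some sunset extension is a *unilateral* safe Pareto improvement.

**Lemma 3.** *Let $Q\subseteq P_{-i}$ be a finite set of profiles that ignore dead code in $p_i$. Then there is a halting machine $e$ such that*
$$x(p_i\oplus e,\mathbf q)\succeq x(p_i,\mathbf q)\qquad\text{for all }\mathbf q\in Q.$$

> **Algorithm 2: A trigger $e$ for $p_i$ and $Q$**
>
> **Require:** Its own code $e$, and the finitely many outcomes $x(p_i,\mathbf q)$ as constants
>
> 1. **for** $t=0,1,2,\dots$ **do** steps 2 and 3
> 2. Simulate $(p_i\oplus e,\mathbf q)$ through round $t$, for each $\mathbf q\in Q$
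> 3. **if** each simulation has standing outcome $x(p_i,\mathbf q)$ **then halt**

*Proof sketch.* Kleene's recursion theorem [20] lets a machine use its own code, as in Algorithm 2. If this machine never halted, the clause would be dead. Each simulation would then settle at $x(p_i,\mathbf q)$, so the machine would halt after all. Hence it halts, and each play reaches $x(p_i,\mathbf q)$. Agreements are binding, so from there the outcome can only improve. ∎

### 4.2 Guaranteeing Efficiency Using Sunset Clauses

Let $R_i=\max_\Omega u_i-\min_\Omega u_i$.

**Theorem 4.** *Suppose beliefs satisfy Assumption 4. Let $\mathbf p$ be any profile and $\varepsilon>0$. Then each $p_i$ has a sunset extension $p_i'$, chosen using only $p_i$, $\beta_i$ and $\varepsilon$, such that:*

1. *With $\beta_i$-probability at least $1-\varepsilon$, we have $x(p_i',\mathbf q)\succeq x(p_i,\mathbf q)$. Hence $V_i(p_i')\ge V_i(p_i)-\varepsilon R_i$.*
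2. *The outcome $x(\mathbf p')$ is efficient.*

*If the beliefs have finite support, this holds with $\varepsilon=0$. In that case subjective equilibria exist, and $\mathbf p'$ is one whenever $\mathbf p$ is.*

*Proof.* Choose a finite subset of the support of $\beta_i$ with probability at least $1-\varepsilon$, taking the whole support if it is finite. Lemma 3 gives (1), and Proposition 1 gives (2). With finite support, $V_i$ takes finitely many values, so a best response exists. Also $V_i(p_i')\ge V_i(p_i)$, so $p_i'$ is a best response if $p_i$ is. ∎

Thus each player has a sunset program that is an $\eta$-best response, for every $\eta>0$. By Proposition 2, for simulation programs this is true whatever the player believes. Beliefs need not be correct or consistent with each other.

**Example 2. (Outlasting the punishers)** In Example 1, give $F_1$ a clause that fires in round $s$. It earns $1$ against $F_2$, $3$ against $L_k$ for $k<s$, and $0$ against the remaining $L_k$. Its value is $2-3\cdot2^{-s}$, which exceeds the value $3/2$ of $F_1$ once $s\ge3$. If both players extend their firm programs with different sunset rounds, they meet at the slot preferred by the player whose clause fires later.

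No exact best response exists under this belief. To attain the supremum $2$, a program would have to depart from $F_1$'s moves against $F_2$ in some round, and all $L_k$ with $k$ large would detect this. So the approximation cannot be dropped from the claim that sunset programs are near-optimal.

*Remark (ties).* Suppose we redefine $y\succ x$ as ordinary Pareto dominance and let $B_i(x)=\{y:y\succ x\}$. Proposition 1, Lemma 3 and Theorem 4 hold with the same proofs, and "efficient" takes its usual meaning. If $\Omega$ is enlarged as in Section 3.1, the outcome then lies on the Pareto frontier and is at least the PMM. The results in Section 4.3 use our original definitions.

*Remark (private preferences).* The clause in Algorithm 1 refers only to its owner's preferences, and the protocol refers to nobody's. Suppose preferences are private, and each player uses a program that lists only outcomes they truly prefer to the standing one. The proof of Theorem 4 then yields ex post efficiency. This does not conflict with the Myerson–Satterthwaite theorem [16], which requires an equilibrium under a common prior.

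### 4.3 Strict Incentives

Theorem 4, like DCM's guarantee, shows that players lose little or nothing by renegotiating. We now ask when they lose by refusing.

Say that $p_i$ **wastes surplus against** $\mathbf q$ if $\mathbf q$ ignores dead code in $p_i$ and no sunset extension of $p_i$ ends at $x(p_i,\mathbf q)$ against $\mathbf q$. By Lemma 3, some sunset extension then does strictly better against $\mathbf q$ for all players. Define:

- $w_i(p_i)$, the $\beta_i$-probability that $p_i$ wastes surplus;
- $\pi_i(p_i)$, the $\beta_i$-probability that dead code in $p_i$ is not ignored;
- $\gamma_i$, the smallest positive difference between two values of $u_i$ on $\Omega$.

**Proposition 5.** *For every belief, every $p_i$ and every $\varepsilon>0$, some sunset extension $p_i'$ satisfies*
$$V_i(p_i')\ \ge\ V_i(p_i)+\gamma_i\,w_i(p_i)-R_i\,\pi_i(p_i)-\varepsilon .$$

This inequality does not use Assumption 4. It implies that a best response wastes surplus with probability at most $(R_i/\gamma_i)\,\pi_i(p_i)$. So if a player thinks sensitivity to dead code is unlikely, they also expect waste to be unlikely.

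Avoiding waste does not by itself give efficiency, since nothing can be gained from a counterpart who lists nothing. It is enough, however, that players do not rule out sunset clauses. Call beliefs **cautious at** $\mathbf p$ if each $\beta_i$ gives positive probability to $\mathbf p_{-i}$ and to every profile obtained from it by replacing some programs with sunset extensions. Full-support beliefs are cautious at every profile.

**Theorem 6.** *Suppose beliefs satisfy Assumption 4 and are cautious at $\mathbf p$. If $x(\mathbf p)$ is inefficient, then for some player $i$, the program $p_i$ is not a sunset program and has a sunset extension $p_i'$ with $V_i(p_i')>V_i(p_i)$.*

*In particular, $x(\mathbf p)$ is efficient if each $p_i$ is either a best response or a sunset program.*

*Proof sketch.* Add sunset clauses one player at a time, for as long as this can be done without changing the final outcome. By Proposition 1, the process gets stuck at some player. That player's program wastes surplus against the counterparts constructed so far, and caution gives those counterparts positive probability. Now apply Proposition 5. ∎

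Exact best responses may not exist under cautious beliefs, so the theorem is best read as a statement about strict incentives. It gives efficiency whenever players use a sunset program in preference to a program that a sunset clause would strictly improve. By Theorem 4, this is compatible with being arbitrarily close to optimal.

Our next result applies to exact equilibria, including those with correct beliefs. Say that $\mathbf q\in P_{-i}$ **keeps an offer open** if the following holds from some round on, against every program of player $i$: whenever the standing outcome $x$ is inefficient, some $y\succ x$ is listed by all programs in $\mathbf q$. With two players this asks very little. Even the firm program of Example 1 does it.

**Corollary 7.** *Suppose beliefs satisfy Assumption 4 and $p_i$ is an $\eta$-best response. Then the $\beta_i$-probability that the counterparts keep an offer open and the final outcome is inefficient is at most $\eta/\gamma_i$.*

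*In particular, with two players, a subjective equilibrium is efficient if one player's program keeps an offer open and the other player gives that program positive probability.*

Consider a mixed Nash equilibrium between two players whose programs ignore dead code and keep offers open. By Corollary 7 it is efficient with probability one, so the costly mixed equilibrium of Chicken has no analogue among these programs. Equilibria of this kind do exist. In the Scheduling Game, let each player $i$ play Slot $i$, list $\{m\}$ at every inefficient standing outcome, and list nothing otherwise. Each program holds the other player to at most $2$, and together they reach $m$.

## 5 Deadlines and the Limits of the Guarantee

Could a different construction give the same guarantee with a deadline, or with a right to walk away? We show that it could not, even if programs inspect each other only by simulation.

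A **stopping rule** is a set of nonempty transcripts. Play ends as soon as the transcript lies in this set, and the standing outcome then becomes final. A transcript is *terminal* if it lies in the set and none of its proper prefixes does. A *deadline* $K$ is the rule that stops after round $K$.

To say what a guarantee is, call a set $C_i\subseteq P_i$ **adequate** if it contains an $\eta$-best response for every belief and every $\eta>0$. Adequate sets are the recommendations that a player can follow at negligible cost, whatever they believe. A stopping rule **admits an efficiency guarantee** if there are adequate sets $C_1,\dots,C_n$ such that every profile in $\prod_iC_i$ ends at an efficient outcome.

Following [8], call the base game **nontrivial** for player $i$ if $\max_{a_i}u_i(a_i,\mathbf a_{-i})$ depends on $\mathbf a_{-i}$. Chicken and the Scheduling Game are nontrivial for both players.

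**Theorem 8.** *Let each $P_i$ be the set of all simulation programs, and let the base game be nontrivial for every player.*

1. *A stopping rule admits an efficiency guarantee if and only if every terminal transcript has an efficient standing outcome.*
2. *Under any deadline, for any adequate sets and any $\mathbf a\in A$, some profile in $\prod_iC_i$ ends at $\mathbf a$. If the deadline is random, independent of play and almost surely finite, then for every $\varepsilon>0$ some such profile ends at $\mathbf a$ with probability at least $1-\varepsilon$.*

*Proof sketch.* Stopping at an efficient outcome changes nothing, so the "if" direction follows from Theorem 4. For the rest, take any finite transcript and programs scripted to follow it. A counterpart can reward agreement with a script on any finite set of inputs, so each adequate set contains a program that agrees on that set. Replace the scripted programs one at a time, each time matching the finitely many inputs on which the play so far depends. The resulting profile still follows the transcript. ∎

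In the Scheduling Game with a deadline, therefore, no adequate recommendation excludes the payoffs $(0,0)$, although the PMM is $(1,1)$. In this setting a guarantee with a deadline needs a restriction on beliefs, such as DCM's, while a guarantee without one does not.

The beliefs in the proof of Theorem 8 depend on the deadline, as do those in DCM's tightness result. If the beliefs are fixed first, a distant deadline does little harm.

**Proposition 9.** *Fix beliefs satisfying Assumption 4, and $\eta>0$. There is a profile $\mathbf p'$ of sunset programs with the following properties.*

1. *For every sufficiently large deadline, each $p_i'$ is an $\eta$-best response and the outcome is efficient.*
2. *If payoffs are $(1-\delta)\sum_t\delta^tu_i(x^t)$, then for all $\delta$ sufficiently close to $1$, each $p_i'$ is an $\eta$-best response and payoffs are within $\eta$ of those of an efficient outcome.*

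**Table 2: Key notation**

| Symbol | Description (section introduced) |
|---|---|
| $\Omega$ | finite menu of outcomes (3.1) |
| $B_i(x)$ | outcomes that $i$ strictly prefers to $x$ (3.1) |
| $x(\mathbf p)$ | final outcome of a program profile (3.1) |
| $\beta_i$, $V_i$ | belief and subjective expected utility (3.1) |
| $p_i\oplus e$ | $p_i$ with a clause that fires when $e$ halts (3.2) |
| $R_i$, $\gamma_i$ | range of $u_i$ and its smallest positive gap (4.2, 4.3) |
| $w_i$, $\pi_i$ | probabilities of wasting surplus and of dead code not being ignored (4.3) |

## 6 Discussion

In our model, counterparts who reward firmness over any finite horizon do not give a player a reason to waste surplus. That requires counterparts who distinguish between behaviorally identical programs, for instance by demanding a proof that a commitment will never expire. For designers of negotiation platforms, this suggests making agreements binding, leaving disagreements open, and granting simulation access in place of source access.

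The guarantee has real costs. Agreement between sunset programs takes finitely many rounds, but the proof of Theorem 8 shows that no bound holds across all beliefs. Sunset programs also need not form a Nash equilibrium. Two players may each be nearly sure of outlasting the other, in which case one is wrong. What Theorem 4 ensures is that this mistake changes the division of the surplus without destroying it. The argument relies on countably additive beliefs that do not depend on the player's own choice, so it would not persuade a player who thinks, "however long I wait, they will probably wait longer."

Several questions remain open.

- Which natural classes of beliefs allow sunset rounds of practical size?
- What is the best guarantee when counterparts reward proofs of permanent commitment with substantial probability? Proposition 5 is informative only when that probability is small.
- If players can choose among platforms, when will they choose one without a deadline? Like DCM, we take participation in the program game as given.

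## A Proof of Proposition 2

**Halting.** Give a call $p_i(\mathbf q,h)$ the weight $\sum n^{\operatorname{rank}}$, summed over the $n$ programs involved. If $p_i$ has rank $k$, a query $(j,\mathbf r_{-j},h')$ creates a call of weight at most
$$n^{\operatorname{rank}(q_j)}+(n-1)n^{k-1}<n^{\operatorname{rank}(q_j)}+n^k.$$
The right side is at most the weight of the original call. By induction on weight, every query receives a legal answer, so every call halts with a legal move.

**Closure.** The program $p_i\oplus e$ runs $e$ for finitely many steps and then either returns a legal set or runs $p_i$. It is therefore a simulation program, which we label with the rank of $p_i$.

**Dead code.** If $e$ does not halt, $p_i\oplus e$ and $p_i$ return the same move on every input. So replacing one with the other does not change the answer to any query addressed to player $i$. A query addressed to another player names all of that player's counterparts, so its answer does not depend on the program $i$ submitted. Hence all programs make the same moves in both profiles, and the final outcomes agree. ∎

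## B Proof of Lemma 3

We use the following consequence of the undecidability of the halting problem [20].

**Fact.** *A recursively enumerable set of machines that contains every non-halting machine also contains a halting machine.*

Otherwise the non-halting machines would be recursively enumerable. Since the halting machines are too, halting would be decidable.

For $\mathbf q\in Q$, let $y_{\mathbf q}=x(p_i,\mathbf q)$. Let $x^t(e,\mathbf q)$ be the standing outcome after round $t$ of $(p_i\oplus e,\mathbf q)$. The map $(e,t)\mapsto x^t(e,\mathbf q)$ is total and computable, because $p_i\oplus e$ is computable from $e$ and lies in $P_i$, and all programs halt against each other. Since $Q$ is finite, the set
$$E=\{e:\ \text{there is }t\text{ with }x^t(e,\mathbf q)=y_{\mathbf q}\text{ for all }\mathbf q\in Q\}$$
is recursively enumerable.

Suppose $e$ does not halt. Each $\mathbf q\in Q$ ignores dead code in $p_i$, so $x^t(e,\mathbf q)=y_{\mathbf q}$ for all large $t$. As $Q$ is finite, one $t$ works for all of them, and $e\in E$.

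By the Fact, $E$ contains a halting machine $e$. For each $\mathbf q\in Q$, the play of $(p_i\oplus e,\mathbf q)$ has standing outcome $y_{\mathbf q}$ in some round. Every later change is strictly preferred by all players, so $x(p_i\oplus e,\mathbf q)\succeq y_{\mathbf q}$. ∎

## C Proofs of Proposition 5, Theorem 6 and Corollary 7

*Proof of Proposition 5.* Let $N$ be the set of counterpart profiles that ignore dead code in $p_i$, and let $W\subseteq N$ be those against which $p_i$ wastes surplus. Put $\rho=\varepsilon/(\gamma_i+R_i)$, and choose a finite $Q\subseteq N$ with $\beta_i(N\setminus Q)\le\rho$. Let $p_i'$ be the sunset extension that Lemma 3 gives for $Q$.

Against $\mathbf q\in Q$ we have $x(p_i',\mathbf q)\succeq x(p_i,\mathbf q)$. If also $\mathbf q\in W$, these outcomes differ, so player $i$ gains at least $\gamma_i$. Against $\mathbf q\notin Q$, player $i$ loses at most $R_i$. Therefore
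$$V_i(p_i')-V_i(p_i)\ge\gamma_i\big(w_i(p_i)-\rho\big)-R_i\big(\pi_i(p_i)+\rho\big),$$
which is the claimed bound. ∎

*Proof of Theorem 6.* Let $x=x(\mathbf p)$ be inefficient. Consider the profiles with final outcome $x$ that are obtained from $\mathbf p$ by replacing some of its non-sunset programs with sunset extensions. The profile $\mathbf p$ itself is one. Choose such a profile $\mathbf q$ with as many replacements as possible.

By Proposition 1, some $q_i$ is not a sunset program, and so $q_i=p_i$. By maximality, no sunset extension of $p_i$ ends at $x=x(p_i,\mathbf q_{-i})$ against $\mathbf q_{-i}$. Caution gives $\beta_i(\mathbf q_{-i})>0$, so by Assumption 4 the profile $\mathbf q_{-i}$ ignores dead code in $p_i$. Thus $p_i$ wastes surplus against $\mathbf q_{-i}$, and $w_i(p_i)>0$. Assumption 4 also gives $\pi_i(p_i)=0$. Proposition 5 with $\varepsilon<\gamma_iw_i(p_i)$ now yields a strictly better sunset extension. ∎

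*Proof of Corollary 7.* Suppose $\mathbf q$ keeps an offer open. Then every sunset program of player $i$ ends at an efficient outcome against $\mathbf q$. Indeed, if the final outcome $x$ were inefficient, then in any sufficiently late round all counterparts would list some $y\succ x$. Player $i$ would list it too, and the standing outcome would change.

So if $\beta_i(\mathbf q)>0$ and $x(p_i,\mathbf q)$ is inefficient, then $p_i$ wastes surplus against $\mathbf q$. The probability in the statement is therefore at most $w_i(p_i)$. Letting $\varepsilon\to0$ in Proposition 5 gives $\gamma_iw_i(p_i)\le\eta$. The last claim is the case $\eta=0$. ∎

## D Proofs of Theorem 8 and Proposition 9

We first show that adequate sets can imitate a script on any finite set of inputs.

**Lemma 10.** *Assume the hypotheses of Theorem 8, with any stopping rule or random deadline. Let $\mathbf z$ be a profile of rank 0 programs and $Z$ a finite set of inputs $(\mathbf r_{-i},h)$ for player $i$. Then every adequate set $C_i$ contains a program that agrees with $z_i$ on $Z$.*

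*Proof.* We construct counterparts against which every near-optimal program agrees with $z_i$ on $Z$. We may assume $Z\neq\emptyset$.

**Reward and punishment.** Let $\mathbf a^+$ maximize $u_i$ on $A$. By nontriviality there is $\mathbf a^-_{-i}$ with
$$\Delta=u_i(\mathbf a^+)-\max_{a_i}u_i(a_i,\mathbf a^-_{-i})>0.$$

**A signature.** Player $i$ will need to tell the real counterparts from those that appear in $Z$. Fix $j\ne i$. Since the game is nontrivial for $j$, some $\mathbf a\in A$ has $B_j(\mathbf a)\ne\emptyset$. For $\ell\ge1$, let $g_\ell$ be the transcript of rounds $0,\dots,\ell$ in which the default is $\mathbf a$, player $j$ lists $B_j(\mathbf a)$ in round 1, and every other listed set is empty. Its standing outcome is $\mathbf a$, so $j$ has at least two legal moves after $g_\ell$.

Let $r^1,\dots,r^M$ be the programs of player $j$ that appear in $Z$. For each $\ell\le M$, choose a legal move
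$$D_\ell\ne r^\ell(\mathbf z_{-j},g_\ell).$$

**The counterparts.** For each $k\ne i$, define a program $T_k$ whose rank exceeds every rank in $Z$. In round 0 it queries player $i$ on all inputs in $Z$. It plays $a_k^+$ if all answers agree with $z_i$, and $a_k^-$ otherwise. In later rounds it lists $\emptyset$, except that $T_j$ lists $D_\ell$ after the transcript $g_\ell$, for $\ell\le M$.

In actual play $T_j$ lists $\emptyset$ in round 1. So no $g_\ell$ ever arises, and $T_j$ lists $\emptyset$ in every round. The default is therefore final, however play is stopped. A program that disagrees with $z_i$ somewhere on $Z$ earns at most $u_i(\mathbf a^+)-\Delta$ against $\mathbf T_{-i}$.

**A program that earns the reward.** Let $b_i$ be the following rank 1 program. In round 0 it makes the queries $(j,\mathbf z_{-j},g_\ell)$ for $\ell\le M$, and plays $a_i^+$ if the answers are $D_1,\dots,D_M$. In every other case, and in all later rounds, it moves as $z_i$ does.

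On an input in $Z$, player $j$'s program is some $r^\ell$, whose answer to the $\ell$th query is not $D_\ell$. So $b_i$ agrees with $z_i$ on $Z$. Against $\mathbf T_{-i}$, the answers are $D_1,\dots,D_M$. Hence the outcome of $(b_i,\mathbf T_{-i})$ is $\mathbf a^+$.

Now take the belief concentrated on $\mathbf T_{-i}$ and any $\eta\in(0,\Delta)$. Every $\eta$-best response agrees with $z_i$ on $Z$, and $C_i$ contains one. ∎

*Proof of Theorem 8.* Suppose first that every terminal transcript has an efficient standing outcome. No agreement is possible at such an outcome, so the stopping rule does not change the final outcome of any profile. By Proposition 2 and Theorem 4, the sunset programs form adequate sets. By Proposition 1, every profile of them ends efficiently.

For the remaining claims, fix adequate sets $C_1,\dots,C_n$ and a nonempty transcript $h^*$. Say that a profile *follows* $h^*$ if each of its programs, given the others and any proper prefix of $h^*$, returns the next move prescribed by $h^*$. We show that some profile in $\prod_iC_i$ follows $h^*$.

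Let $z_i$ be the rank 0 program that makes the prescribed move on proper prefixes of $h^*$ and lists $\emptyset$ on all other transcripts. Then $\mathbf z$ follows $h^*$. Suppose inductively that
$$\mathbf q=(p_1,\dots,p_{i-1},z_i,\dots,z_n)$$
follows $h^*$, with $p_k\in C_k$ for $k<i$. Let $Z$ consist of:

- the inputs $(\mathbf q_{-i},h)$, for all proper prefixes $h$ of $h^*$;
- all inputs on which the other programs of $\mathbf q$ query player $i$ when computing their moves after these prefixes.

This set is finite. By Lemma 10, some $p_i\in C_i$ agrees with $z_i$ on $Z$. Replace $z_i$ with $p_i$.

By the first part of $Z$, player $i$ still makes the prescribed moves. By the second part, the other programs receive the same answers from player $i$. Their queries to other players have answers that do not depend on $i$'s program. So each of their computations proceeds exactly as before, and the new profile follows $h^*$. After $n$ steps we obtain a profile in $\prod_iC_i$ that follows $h^*$.

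If some terminal transcript has an inefficient standing outcome, take it as $h^*$. The resulting profile ends inefficiently, which completes (1).

For (2), let $h^*$ have default $\mathbf a$ and only empty sets in rounds $1,\dots,K$. Under deadline $K$, the resulting profile ends at $\mathbf a$. For a random deadline, choose $K$ so that the deadline is at most $K$ with probability at least $1-\varepsilon$. ∎

*Proof of Proposition 9.* By Theorem 4, choose sunset programs with $V_i(p_i')\ge\sup V_i-\eta/2$. Along any play, $u_i(x^t)$ is nondecreasing and eventually constant. So the payoff under deadline $K$ is at most the open-ended payoff and converges to it as $K\to\infty$. The same holds for the discounted payoff as $\delta\to1$.

In either modified game, then, no program is worth more than the open-ended $\sup V_i$. By bounded convergence, the value of $p_i'$ tends to $V_i(p_i')$, so $p_i'$ is eventually an $\eta$-best response. Finally, by Proposition 1, the play of $\mathbf p'$ reaches an efficient outcome after finitely many rounds and stays there. ∎

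## E Randomized Programs and Unrestricted Lotteries

The expected utility bound and the efficiency claim of Theorem 4 do not depend on a finite menu or on determinism. They also need only that dead code does not hurt *in expectation*. We change the model as follows.

- Payoffs on $A$ are rational, and $\Omega$ is the set of all lotteries with rational probabilities.
- Each listed set is finite. The function $\mathrm{sel}$ is computable and picks an element of $I^t$ that no other element of $I^t$ strictly dominates.
- Programs may read fair random bits, private or shared, and halt against each other with probability one.
- Once its clause has fired, $p_i\oplus e$ lists in round $t$ those lotteries in $B_i(x^{t-1})$ whose probabilities are multiples of $1/t!$.

Player $i$'s payoff is $\lim_tu_i(x^t)$, which exists because the sequence is bounded and nondecreasing. Let $U_i(\mathbf p)$ be its expectation, and define $V_i$ accordingly.

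**Theorem 11.** *In this model, every belief and every program $p_i$ satisfy*
$$\sup_{e\text{ halts}}V_i(p_i\oplus e)\ \ge\ \inf_{e\text{ does not halt}}V_i(p_i\oplus e).$$
*If all players use sunset extensions, then almost surely no lottery over $A$ gives every player strictly more than their limit payoff.*

*Proof.* Rescale $u_i$ to take rational values in $[0,1]$. Let $v$ be the infimum in the statement, and fix $\varepsilon>0$. Choose rational weights $0\le c(\mathbf q)\le\beta_i(\mathbf q)$, finitely many of them nonzero, with sum at least $1-\varepsilon$. Put
$$f(e)=\sum_{\mathbf q}c(\mathbf q)\,U_i(p_i\oplus e,\mathbf q),$$
so that $V_i(p_i\oplus e)-\varepsilon\le f(e)\le V_i(p_i\oplus e)$.

Define $f_{t,s}(e)$ in the same way, replacing $U_i$ with the expectation of
$$u_i(x^t)\cdot\mathbf 1[\text{rounds }0,\dots,t\text{ finish within }s\text{ computation steps}].$$
A computation of $s$ steps reads at most $s$ random bits, so $f_{t,s}(e)$ is a rational number computable from $(e,t,s)$. Almost sure halting and monotone convergence give $f(e)=\sup_{t,s}f_{t,s}(e)$.

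Choose a rational $r$ with $v-2\varepsilon<r<v-\varepsilon$. The set $\{e:f(e)>r\}$ is recursively enumerable and contains every non-halting machine. By the Fact in Appendix B, it contains a halting machine $e$. Then $V_i(p_i\oplus e)\ge f(e)>v-2\varepsilon$, which proves the inequality.

For the second claim, suppose that along some play a lottery $y$ gives every player strictly more than their limit payoff. By continuity we may take $y$ to have rational probabilities. In every sufficiently late round, all players list $y$, so $y\in I^t$ and $x^t=\mathrm{sel}(I^t)$. But each $u_i(x^t)$ is at most player $i$'s limit payoff, so $y\succ x^t$. This contradicts the condition on $\mathrm{sel}$. ∎
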